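\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf A Short Proof of Collision-Free Convergence for Second Degree Nonholonomic Systems with Non-Resonant Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the obstacle avoidance theorem of Grushkovskaya and Zuyev for driftless systems whose vector fields and Lie brackets of length at most three span the state space. The theorem says that a sampled oscillating feedback with non-resonant frequencies and a small period keeps the state in the free space and drives it to the critical set of a potential, provided that the initial sublevel set avoids the boundary. The proof rests on one integration by parts and two trigonometric means, and it needs only $C^2$ vector fields instead of $C^3$. We require that the inputs for first- and second-order brackets share no frequency. This condition is missing from the 2018 statement and appears in later work of its authors. An example shows that the statement is false without it.
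\end{abstract}

\section{Introduction}

A standard way to move a robot among obstacles is to follow the negative gradient of a potential that is large near them~\cite{Kha86,Kod90}. A nonholonomic system cannot follow this gradient directly, but oscillating inputs let it move approximately along the Lie brackets of its vector fields. Grushkovskaya and Zuyev~\cite{GZ18} built an explicit feedback on this principle for systems that need brackets up to the second order. Their main theorem asserts that the closed-loop trajectory has no collisions and approaches the critical set of the potential.

The difficulty lies in finding the displacement of the state over one period of the controls. In~\cite{GZ18}, it is obtained from a third-order Volterra expansion with a fourfold integral as the remainder. The evaluation of the double and triple integrals is not displayed there, and the bound on the unwanted terms is stated without proof. The sequel~\cite{GZ19}, which adds a drift, takes the same route. The gradient flow scheme of~\cite{GZ23} uses first-order brackets. Stabilization with brackets of any order is studied in~\cite{GZ24,GHZ26}. In that framework, as presented in~\cite{GHZ26}, the one-period expansion is a hypothesis to be checked for each family of inputs.

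This paper proves the expansion in full, and then the theorem, without a functional series or iterated integrals. Nor does it use an invariance principle. The tools are classical. Extracting Lie brackets by integration by parts is the method of Kurzweil and Jarn\'{\i}k~\cite{KJ88} and Liu~\cite{Liu97} (see also~\cite{DSEJ13}), and it is a form of the near-identity substitution of averaging theory~\cite{SVM07}. The last step is the textbook analysis of gradient descent~\cite{Nes04}. The simplification comes from two observations. First, a single integration by parts is enough to reach the third order. Second, the resulting cubic term is symmetric in its outer factors, so that one scalar integral identifies it as the required bracket.

The statement in~\cite{GZ18} needs one correction. Its non-resonance assumption lets the input for a first-order bracket share a frequency with the input for a second-order bracket, and we show that the trajectory can then leave the free space for every sufficiently small period. We therefore exclude shared frequencies, as the same authors do in~\cite[Assumption~3]{GZ19}. With this correction we obtain the whole conclusion, for the same controls, with one derivative fewer on the vector fields.

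The setting and the notation are fixed below. Section~2 states the theorem, and Section~3 contains the counterexample to the uncorrected statement. The Appendix contains the proof.

\subsection{Problem statement \& Main idea}

We study the system
\begin{equation}\label{Sigma}
\dot x=\sum_{k=1}^m u_kf_k(x),\qquad x\in D\subset\mathbb R^n,\quad u\in\mathbb R^m .
\end{equation}
The free space $D$ is a closed bounded workspace from which finitely many open obstacles have been removed. Only the compactness of $D$ will matter. Given a potential $P:D\to\mathbb R$ and an initial point $x^0$, the task is to keep $x(t)$ in ${\rm int}\,D$ and bring it to the critical points of $P$ in the set
$$
D_0=\{x\in D:\ P(x)\le P(x^0)\}.
$$
If the target $x^*$ is the only critical point in $D_0$, this gives $x(t)\to x^*$.

The idea is to treat the oscillating part of the right-hand side as the velocity $\dot V$ of one closed curve $V$ in the space of vector fields. We differentiate the difference between the state and $V$. This removes the first-order oscillation and does not change the endpoints. What remains is two means, one quadratic and one cubic in $V$, and they produce the brackets of the first and second order. One period of the closed loop is then an inexact step of gradient descent.

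\subsection{Preliminaries}

\paragraph{Notations and definitions}
We write $\rho$ for the Euclidean distance between points or sets, $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$, and $\av{h}=\int_0^1h(s)\,{\rm d}s$. Let $L_Xh=\frac{\partial h}{\partial x}X$. Vector fields are multiplied as differential operators, and a product is evaluated by applying it to the identity map:
$$
(XY)(x)=L_XY(x),\qquad (XYZ)(x)=L_XL_YZ(x).
$$
Thus $[X,Y]=XY-YX$ and
\begin{equation}\label{bracket}
[[X,Y],Z]=(XYZ+ZYX)-(YXZ+ZXY).
\end{equation}
The constant linear combinations of $f_1,\dots,f_m$ form a finite-dimensional space $\mathcal E$, on which we fix any norm. For a curve $V$ in $\mathcal E$, the value of the field $V(s)$ at $y$ is written $V(s,y)$, and $\dot V=\partial V/\partial s$. Solutions are understood in the sampling sense of~\cite{Clar97,Zu16}.

\begin{definition}
Let $\varepsilon>0$. A $\pi_\varepsilon$-solution of~\eqref{Sigma} under a feedback $u(t,x)$ is an absolutely continuous curve $x:[0,\infty)\to D$ that solves~\eqref{Sigma} with the input $u(t,x(\nu\varepsilon))$ on each interval $[\nu\varepsilon,(\nu+1)\varepsilon)$, $\nu=0,1,2,\dots$
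\end{definition}

\section{Main result}

Let $S_1$, $S_2$, $S_3$ be sets of indices $i$, pairs $j=(j_1,j_2)$, and triples $\ell=(\ell_1,\ell_2,\ell_3)$, with entries in $\{1,\dots,m\}$ and $|S_1|+|S_2|+|S_3|=n$. The controllability condition is the invertibility of the matrix
\begin{equation}\label{F}
\mathcal F(x)=\Big(\big(f_i\big)_{i\in S_1}\ \ \big([f_{j_1},f_{j_2}]\big)_{j\in S_2}\ \ \big([[f_{\ell_1},f_{\ell_2}],f_{\ell_3}]\big)_{\ell\in S_3}\Big)(x).
\end{equation}
Each pair $j$ is given a positive integer $K_j$. Each triple $\ell$ is given four non-zero integers $K_{1\ell},\dots,K_{4\ell}$ with
\begin{equation}\label{K}
K_{3\ell}=K_{2\ell}+K_{1\ell},\qquad K_{4\ell}=K_{2\ell}-K_{1\ell}.
\end{equation}
Put $\omega_j=2\pi K_j$ and $\omega_{r\ell}=2\pi K_{r\ell}$. For $b\in\mathbb R^n$, indexed like the columns of $\mathcal F$, let
$$
p_j=\sqrt{2\omega_j|b_j|},\qquad q_\ell=\sqrt[3]{4\omega_{3\ell}\omega_{4\ell}b_\ell},
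$$
\begin{equation}\label{v}
\begin{aligned}
v(s,b)={}&\sum_{i\in S_1}b_ie_i+\sum_{j\in S_2}p_j\big({\rm sign}(b_j)\,e_{j_1}\cos\omega_js+e_{j_2}\sin\omega_js\big)\\
&+\sum_{\ell\in S_3}q_\ell\big(e_{\ell_1}\cos\omega_{1\ell}s+e_{\ell_2}\sin\omega_{2\ell}s+e_{\ell_3}\cos\omega_{1\ell}s\,\sin\omega_{2\ell}s\big).
\end{aligned}
\end{equation}
The feedback of~\cite[formulas (5)--(7)]{GZ18}, with gain $\gamma>0$ and period $\varepsilon>0$, is exactly
\begin{equation}\label{cont}
u^\varepsilon(t,x)=\frac1\varepsilon\,v\Big(\frac t\varepsilon,\varepsilon a(x)\Big),\qquad a(x)=-\gamma\mathcal F^{-1}(x)\nabla P(x).
\end{equation}

\begin{assumption}\label{A}
The frequencies satisfy the following conditions.
\begin{itemize}
\item[\rm(A1)] The numbers $K_j$, $j\in S_2$, are pairwise distinct.
\item[\rm(A2)] A relation $\pm K_{r\ell}\pm K_{r'\ell'}\pm K_{r''\ell''}=0$ can hold only if $\ell=\ell'=\ell''$ and $r,r',r''$ are pairwise distinct.
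\item[\rm(A3)] $K_j\ne|K_{r\ell}|$ for all $j\in S_2$, $\ell\in S_3$, and $r=1,\dots,4$.
\end{itemize}
\end{assumption}
Conditions (A1) and (A2) make up Assumption~1 of~\cite{GZ18}, and (A3) is the correction. It is empty if $S_2$ or $S_3$ is empty, and it holds in both examples of~\cite{GZ18}.

\begin{theorem}\label{thm}
Let $D\subset\mathbb R^n$ be compact, let $f_1,\dots,f_m$ and $P$ be of class $C^2$ on $D$, and let $\mathcal F(x)$ be invertible for all $x\in D$. Suppose that Assumption~\ref{A} holds, $\gamma>0$, and $x^0\in D$ is such that $\rho(D_0,\partial D)>0$.

Then there is $\bar\varepsilon>0$ with the following property. For every $\varepsilon\in(0,\bar\varepsilon]$, the $\pi_\varepsilon$-solution of~\eqref{Sigma} under the feedback~\eqref{cont} with $x(0)=x^0$ exists and lies in ${\rm int}\,D$ for all $t\ge0$, and
$$
\lim_{t\to\infty}\rho\big(x(t),Z_0\big)=0,\qquad Z_0=\{x\in D_0:\ \nabla P(x)=0\}.
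$$
\end{theorem}
We prove Theorem~\ref{thm} in the Appendix. As in the proof in~\cite{GZ18}, the threshold $\bar\varepsilon$ depends on $D_0$. The condition $\rho(D_0,\partial D)>0$ is imposed there for all initial points. It can hold only for interior ones, and we need it only for the given one.

\begin{remark}\label{rem}
{\rm Condition (A3) is used once, to evaluate the sum~\eqref{parseval} in the Appendix. Suppose that only (A1) and (A2) hold. Each coincidence $K_j=|K_{r\ell}|$ then adds to that sum a non-zero multiple of $p_jq_\ell B$, where
$$
B=[f_{\ell_1},f_{j_2}]\ \ (r=1),\qquad B=[f_{j_1},f_{\ell_2}]\ \ (r=2),\qquad B=[f_{j_1},f_{\ell_3}]\ \ (r=3,4).
$$
If all these brackets vanish on $D_0$, the theorem and its proof remain valid without (A3). Otherwise there is a term of size $|b_j|^{1/2}|b_\ell|^{1/3}$. It is of order $\varepsilon^{5/6}$, whereas the intended displacement is of order $\varepsilon$.}
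\end{remark}

\section{Example}

This section shows that (A3) cannot be deleted from Theorem~\ref{thm}. It is not used in the proof.

\paragraph{Engel system with a shared frequency}
Let $D$ be the closed unit ball of $\mathbb R^4$, let $P(x)=\frac12\|x\|^2$ and $\gamma=1$, and take
$$
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1u_2,\qquad\dot x_4=\tfrac12x_1^2u_2 .
$$
Here $[f_1,f_2]=(0,0,1,x_1)^T$ and $[[f_1,f_2],f_1]=(0,0,0,-1)^T$. With $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, $S_3=\{(1,2,1)\}$ we get $\det\mathcal F\equiv-1$. Choose
$$
K_j=1,\qquad(K_{1\ell},K_{2\ell},K_{3\ell},K_{4\ell})=(1,4,5,3).
$$
Condition (A1) is trivial. Condition (A2) holds because none of $1,4,5,3$ is twice another. Moreover, $\rho(D_0,\partial D)>0$ for every interior initial point. So the hypotheses of~\cite[Theorem~1]{GZ18} are met, while (A3) fails.

Consider a period that starts at $x=(0,0,x_3,x_4)^T\in D$ with $x_3\ge\frac12$ and $x_4\ge\frac14$. Then $a(x)=(0,0,-x_3,x_4)^T$. In the time $s=t/\varepsilon$, the inputs are
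$$
v_1=(q-p)\cos2\pi s+q\cos2\pi s\,\sin8\pi s,\qquad v_2=p\sin2\pi s+q\sin8\pi s,
$$
where $p=(4\pi\varepsilon x_3)^{1/2}$ and $q=(240\pi^2\varepsilon x_4)^{1/3}$. Both inputs have zero mean, so the first two coordinates return to zero. During the period, the first coordinate $y_1(s)$ equals $\frac{q-p}{2\pi}\sin2\pi s$ plus an even trigonometric polynomial, which is orthogonal to $v_2$. Also, $y_1$ and $v_2$ are $O(\varepsilon^{1/3})$. For small $\varepsilon$, the increments over the period therefore satisfy
$$
\Delta x_3=\av{y_1v_2}=\frac{p(q-p)}{4\pi}\ge c\,\varepsilon^{5/6},\qquad|\Delta x_4|=\tfrac12\big|\av{y_1^2v_2}\big|\le C\varepsilon,
$$
with $c,C>0$ independent of $x$ and $\varepsilon$.

Now start at $x^0=(0,0,\frac12,\frac12)^T$ and put $J=\lceil c^{-1}\varepsilon^{-5/6}\rceil$. For small $\varepsilon$ we have $JC\varepsilon\le\frac14$. If the solution stayed in $D$ for $J$ periods, these estimates would apply to each period by induction and give $x_3(J\varepsilon)\ge\frac32$, which is impossible in $D$. Hence the solution leaves $D$ for every sufficiently small $\varepsilon$.

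\section{Conclusions}

Under (A1)--(A3), the feedback of~\cite{GZ18} performs one gradient step per period, with an error that is small relative to the step. For $C^2$ data and a sublevel set that avoids the boundary, this fact gives both the absence of collisions and the convergence to the critical set. The proof also shows what the frequency conditions do. Distinct frequencies separate the terms of the quadratic mean, and (A2) separates those of the cubic mean. Three-term resonances that involve some $K_j$ need not be excluded, since their contribution is of higher order.

\section*{APPENDIX}

Fix $0<d<\rho(D_0,\partial D)$. The closed $d$-neighborhood $D_1$ of $D_0$ is a compact subset of ${\rm int}\,D$. The symbols $O$ and $o$ refer to $\delta\to0$. They are uniform in $x\in D_0$, in $s\in[0,1]$, and in all data that obey the stated bounds.

\begin{lemma}\label{lem}
Let $A\in\mathcal E$, and let $V:[0,1]\to\mathcal E$ be a $C^1$ curve with
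$$
V(0)=V(1)=0,\qquad\dot V=O(\delta),\qquad A=O(\delta^3).
$$
For small $\delta$, the solution of $\dot y=A(y)+\dot V(s,y)$, $y(0)=x\in D_0$, exists on $[0,1]$, satisfies $\|y(s)-x\|\le d$ and $y(s)=x+O(\delta)$, and
\begin{equation}\label{loop}
y(1)=x+\big(A-\av{\dot VV}-\av{V\dot VV}\big)(x)+o(\delta^3).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
The speed in $D_1$ is $O(\delta)$. So, for small $\delta$, the solution cannot travel the distance $d$ in unit time, and $y(s)=x+O(\delta)$. It follows that $\dot y=\dot V(s,x)+O(\delta^2)$, and hence
\begin{equation}\label{first}
y(s)=x+V(s,x)+O(\delta^2).
\end{equation}
By the chain rule,
\begin{equation}\label{parts}
\begin{aligned}
\frac{\rm d}{{\rm d}s}\big(y-V(s,y)\big)&=A(y)-(AV)(s,y)-(\dot VV)(s,y)\\
&=A(x)-(\dot VV)(s,y)+O(\delta^4).
\end{aligned}
\end{equation}
The map $(\dot VV)(s,\cdot)$ is a combination, with coefficients $O(\delta^2)$, of the maps $L_{f_i}f_k$. Their derivatives are uniformly continuous on $D_1$. The first-order Taylor formula and~\eqref{first} thus give
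$$
(\dot VV)(s,y)=(\dot VV)(s,x)+(V\dot VV)(s,x)+o(\delta^3).
$$
Insert this into~\eqref{parts}, integrate over $[0,1]$, and use $V(0)=V(1)=0$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm}.}
We first record two consequences of (A2).
\begin{itemize}
\item[(a)] \emph{The numbers $|K_{r\ell}|$ are pairwise distinct.} We have $K_{3\ell}^2-K_{4\ell}^2=4K_{1\ell}K_{2\ell}\ne0$. Any other coincidence, substituted into one of the relations~\eqref{K}, gives a relation with two different triples or a repeated index.
\item[(b)] \emph{In a relation as in {\rm(A2)}, the set $\{r,r',r''\}$ is $\{1,2,3\}$ or $\{1,2,4\}$.} Indeed, $\pm K_{3\ell}\pm K_{4\ell}$ equals $\pm2K_{1\ell}$ or $\pm2K_{2\ell}$. A relation containing both $K_{3\ell}$ and $K_{4\ell}$ would therefore give one with a repeated index.
\end{itemize}

\emph{Step 1: one period.}
Let $x\in D_0$, $b\in\mathbb R^n$, and $\delta=\|b\|^{1/3}$. Consider
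$$
\dot y=\sum_{k=1}^mv_k(s,b)f_k(y),\qquad y(0)=x,\qquad s\in[0,1].
$$
For $b=\varepsilon a(x)$, this is the closed loop on a sampling interval that starts at the state $x$, with time rescaled by $\varepsilon$. Write the right-hand side as $A+\dot Q+\dot W$, according to the three sums in~\eqref{v}, with $Q(0)=W(0)=0$. Then
$$
A=\sum_{i\in S_1}b_if_i=O(\delta^3),\qquad\dot Q=O(\delta^{3/2}),\qquad\dot W=O(\delta).
$$
Since
\begin{equation}\label{product}
\cos\omega_{1\ell}s\,\sin\omega_{2\ell}s=\tfrac12(\sin\omega_{3\ell}s+\sin\omega_{4\ell}s),
\end{equation}
both $\dot Q$ and $\dot W$ have zero mean. So Lemma~\ref{lem} applies to $V=Q+W$, and we have to compute the two means in~\eqref{loop}.

\emph{Step 2: the quadratic mean.}
Write $\dot V=\sum_{\omega>0}(M_\omega\cos\omega s+N_\omega\sin\omega s)$ with $M_\omega,N_\omega\in\mathcal E$. Up to a constant, $V$ equals $\sum_{\omega>0}(M_\omega\sin\omega s-N_\omega\cos\omega s)/\omega$. By orthogonality,
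\begin{equation}\label{parseval}
-\av{\dot VV}=\sum_{\omega>0}\frac{[M_\omega,N_\omega]}{2\omega}.
\end{equation}
The frequencies $\omega_j$ and $|\omega_{r\ell}|$ are all distinct by (A1), (A3), and (a). At $\omega=|\omega_{r\ell}|$, one of $M_\omega$, $N_\omega$ is zero. At $\omega=\omega_j$, we have $M_\omega={\rm sign}(b_j)p_jf_{j_1}$ and $N_\omega=p_jf_{j_2}$, where $p_j^2=2\omega_j|b_j|$. Hence
\begin{equation}\label{quad}
-\av{\dot VV}=\sum_{j\in S_2}b_j[f_{j_1},f_{j_2}].
\end{equation}

\emph{Step 3: the cubic mean.}
The terms of $\av{V\dot VV}$ that contain $Q$ or $\dot Q$ are $O(\delta^{7/2})$, so only $\av{W\dot WW}$ matters. Formula~\eqref{parseval} for $W$, together with (a), gives $\av{\dot WW}=0$. Also $\av{W\dot W}=-\av{\dot WW}=0$ and $\av{\dot W}=0$. Therefore $\av{W\dot WW}$ does not change when a constant element of $\mathcal E$ is added to $W$, and we may take
$$
W=\sum_{\ell\in S_3}q_\ell\big(\xi_\ell f_{\ell_1}+\eta_\ell f_{\ell_2}+\zeta_\ell f_{\ell_3}\big),
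$$
where, by~\eqref{product} and with the index $\ell$ suppressed,
$$
\xi=\frac{\sin\omega_1s}{\omega_1},\qquad\eta=-\frac{\cos\omega_2s}{\omega_2},\qquad\zeta=-\frac{\cos\omega_3s}{2\omega_3}-\frac{\cos\omega_4s}{2\omega_4}.
$$
A product of three harmonics has zero mean unless some signed sum of their frequencies vanishes. By (A2) and (b), a term that survives in $\av{W\dot WW}$ comes from a single triple $\ell$ and contains each of $\xi,\eta,\zeta$ once, one of them differentiated. Put $(X,Y,Z)=(f_{\ell_1},f_{\ell_2},f_{\ell_3})$; these fields need not be distinct. The triple $\ell$ contributes $q_\ell^3$ times
$$
\av{\xi\dot\eta\zeta}(XYZ+ZYX)+\av{\dot\xi\eta\zeta}(YXZ+ZXY)+\av{\xi\eta\dot\zeta}(XZY+YZX).
$$
The three coefficients add up to the mean of the derivative of $\xi\eta\zeta$, which is zero. The last one vanishes by (a), because $\xi\eta\dot\zeta=\xi\dot\xi\,\eta\dot\eta$ is a multiple of $\sin2\omega_1s\,\sin2\omega_2s$. By~\eqref{bracket}, the contribution is thus $q_\ell^3\av{\xi\dot\eta\zeta}[[X,Y],Z]$. Finally, $\xi\dot\eta=(\cos\omega_4s-\cos\omega_3s)/(2\omega_1)$, so
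$$
\av{\xi\dot\eta\zeta}=\frac1{8\omega_1}\Big(\frac1{\omega_3}-\frac1{\omega_4}\Big)=-\frac1{4\omega_3\omega_4}.
$$
As $q_\ell^3=4\omega_3\omega_4b_\ell$, we obtain
\begin{equation}\label{cubic}
-\av{V\dot VV}(x)=\sum_{\ell\in S_3}b_\ell\,[[f_{\ell_1},f_{\ell_2}],f_{\ell_3}](x)+O(\delta^{7/2}).
\end{equation}
Lemma~\ref{lem}, \eqref{quad}, and~\eqref{cubic} now yield
\begin{equation}\label{step}
y(1)=x+\mathcal F(x)b+o(\|b\|),\qquad y(s)=x+O(\|b\|^{1/3}).
\end{equation}

\emph{Step 4: descent.}
Take $b=\varepsilon a(x)$, and put $\tau=\varepsilon\gamma$ and $g=\nabla P(x)$. Then $\mathcal F(x)b=-\tau g$. The continuous functions $\mathcal F^{-1}$ and $\nabla P$ are bounded on $D_0$. So $\|b\|\le{\rm const}\cdot\tau\|g\|$, and $b\to0$ uniformly in $x$ as $\varepsilon\to0$. Let $\mu$ bound the norm of the Hessian of $P$ on $D_1$. By~\eqref{step}, there is $\bar\varepsilon>0$ such that, for all $\varepsilon\le\bar\varepsilon$ and $x\in D_0$,
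$$
\|y(s)-x\|\le d,\qquad\|y(1)-x+\tau g\|\le\tfrac14\tau\|g\|,\qquad\mu\tau\le\tfrac14 .
$$
The segment from $x$ to $y(1)$ lies in $D_1$, so Taylor's formula gives
\begin{equation}\label{descent}
P(y(1))\le P(x)-\tfrac34\tau\|g\|^2+\tfrac\mu2\big(\tfrac54\tau\|g\|\big)^2\le P(x)-\tfrac12\tau\|g\|^2 .
\end{equation}
In particular, $y(1)\in D_0$. By induction, the $\pi_\varepsilon$-solution exists for all $t\ge0$, its samples $x^\nu=x(\nu\varepsilon)$ lie in $D_0$, and $x(t)\in D_1\subset{\rm int}\,D$.

Summing~\eqref{descent} over the periods, we get
$$
\frac\tau2\sum_{\nu=0}^\infty\|\nabla P(x^\nu)\|^2\le P(x^0)-\min_{D_0}P<\infty .
$$
Thus $\nabla P(x^\nu)\to0$, and every limit point of $(x^\nu)$ lies in $Z_0$. Since $D_0$ is compact, $\rho(x^\nu,Z_0)\to0$. On the $\nu$th period, the second estimate in~\eqref{step} gives $\|x(t)-x^\nu\|\le{\rm const}\cdot\|\nabla P(x^\nu)\|^{1/3}\to0$. Hence $\rho(x(t),Z_0)\to0$.\hfill$\square$

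\end{document}
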